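# Gaussian Dropout, Effective Dimension, and Generalization Bounds at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether dropout adapts to the geometry of the data in deep networks. For Gaussian dropout on the weights, we prove that it does, for every feed-forward architecture, activation function and bounded loss. Up to logarithmic factors, each neuron contributes to the generalization bound only the effective dimension of its own inputs, even when those inputs are learned. The bound has the optimistic $1/n$ form and contains no Lipschitz constants or products of norms. Weight magnitudes enter only through a double logarithm. A matching lower bound holds on every input domain. For Bernoulli dropout with the same mean and variance, the statement is false. We construct a ReLU architecture and a distribution in dimension $d$ for which the Gaussian training loss certifies the test loss after $\mathrm{polylog}(d)$ examples, while the Bernoulli training loss needs $\Omega(d)$.

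## 1. Introduction

Dropout trains a network while multiplying its units or weights by random numbers of mean one (Hinton et al., 2012; Wan et al., 2013). The multipliers may be Bernoulli or Gaussian, and the two versions are often treated as interchangeable once their variances agree (Wang & Manning, 2013; Srivastava et al., 2014; Kingma et al., 2015). The noise scales with the weights, so it does not keep them small (Helmbold & Long, 2017). An explanation of its effect on generalization should therefore avoid norm assumptions.

Mou et al. (2018) gave such an explanation for ReLU networks with one hidden layer of width $p$. Apart from a confidence term, their bound is

$$O\left(\frac pn\,\mathbb E\,\mathrm{tr}\big((S+D)^{-1}S\big)+\frac dn\right),\tag{1}$$

where $S$ is the empirical second-moment matrix of the inputs and $D$ is its diagonal. The trace is an effective dimension, which for correlated features can be far below the rank of $S$. Their proof replaces the variance of dropout by an idealized one, and the ambient dimension $d$ remains. They leave deeper networks open.

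Other analyses of dropout do not extend this adaptivity. The bounds of McAllester (2013) and Gao & Zhou (2016) depend on parameter norms. Arora et al. (2021) avoid norms for one hidden layer, with a bound in terms of the rank of the input covariance. VC bounds for ReLU networks avoid norms at every depth, but count every weight (Bartlett et al., 2019).

The closest results for deep networks come from other directions. Suzuki (2018) and Suzuki et al. (2020) use the spectra of hidden representations. Arora et al. (2018) and Baykal et al. (2019) compress a trained network in a data-dependent way. These arguments propagate an approximation error through the later layers, and pay for it with norms or amplification factors. Fatollah Pour & Ashtiani (2022) avoid this by adding noise to bounded activations and working in total variation. Their bound grows with the number of parameters.

We combine the advantages of these approaches. The dropout loss of one example depends only on the law of the noise for that example. The analysis is thus free to correlate the noise *across* examples. We choose correlations that hide almost all information about the weights while leaving each example's law essentially unchanged. Later layers then have no error to amplify.

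### 1.1. Our Contribution

1. In Section 3, we reduce generalization of a randomly perturbed network to a question about a single neuron (Theorem 1). The costs of the neurons add, whatever the architecture.

2. In Section 4, we show that the cost of a neuron under Gaussian dropout is at most its effective dimension times logarithmic factors (Theorem 2). The main difficulty is that the noise variance itself depends on the weights and the input. The same dependence produces the term $d/n$ in (1).

3. In Section 5, we obtain the main bound (Theorem 3) and show that it is tight up to logarithmic factors (Theorem 4). We then show that it fails for Bernoulli dropout (Theorem 5). In deep networks, the variance of the multipliers does not determine their effect on capacity.

## 2. Preliminaries

**Notation:** The entrywise product is $\circ$, the Euclidean norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The sample consists of $n$ independent examples from $P$, and $P_n$ is its empirical distribution. We write $Pg$ and $P_ng$ for the corresponding means. Relative entropy is $\mathrm{KL}$. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. All maps and sets are measurable, and we follow the usual conventions on measurability of suprema.

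### 2.1. Neural Networks and Dropout Training

An *architecture* has $N$ neurons, evaluated in order. Neuron $j$ computes

$$h_j=\phi_j(x,z_1,\dots,z_{j-1})\in\mathbb R^{m_j},\qquad z_j=\sum_k \xi_{jk}\,w_{jk}\,h_{jk},$$

where $m_j\le m$. The maps $\phi_j$ are fixed and arbitrary. They may contain activations, skip connections, layer normalization or attention. A bias is a weight on a constant coordinate.

A *network* is a choice of weights $w=(w_1,\dots,w_N)$. Each weight is zero or has magnitude in $[2^{-B},2^B]$, with $B\ge1$. Only $\log B$ will appear in the bounds, and $B=1074$ covers every double-precision number.

The multipliers $\xi_{jk}$ are independent, with mean one and variance $\sigma^2\in(0,1]$. In *Gaussian dropout* they are normal. Given the earlier neurons, we then have

$$z_j\sim\mathcal N\big(w_j\cdot h_j,\ \sigma^2\|w_j\circ h_j\|^2\big).\tag{2}$$

In *Bernoulli dropout* they equal $0$ with probability $q$ and $1/(1-q)$ otherwise, so $\sigma^2=q/(1-q)$.

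The loss is any fixed function $L(x,y,z_1,\dots,z_N)\in[0,1]$. With $g_w(x,y)=\mathbb E_\xi L$, the population and training losses under dropout are

$$R(w)=Pg_w,\qquad \hat R(w)=P_ng_w.$$

Throughout, $\Lambda=\log(3nNmB/\sigma)$ and $\tau=1/(nN)$.

### 2.2. Effective Dimension

For a positive semidefinite matrix $\Sigma$, let $\mathrm{eff}(\Sigma)=\mathrm{tr}\big((\Sigma+\sigma^2I)^{-1}\Sigma\big)$. Two facts follow by considering eigenvalues.

- **(F1)** If $\mathrm{eff}(\Sigma)\le r$, then at most $2r$ eigenvalues exceed $\sigma^2$, and the others sum to at most $2\sigma^2r$.
- **(F2)** For a random vector $b$ and a subspace $V$ of dimension $r$, we have $\mathrm{eff}(\mathbb E\,bb^T)\le r+\mathbb E\,\mathrm{dist}(b,V)^2/\sigma^2$.

Let $\mathcal X\subseteq\mathbb R^m$. For a finitely supported distribution $\nu$ on $\mathcal X$, let $S_\nu=\mathbb E_\nu hh^T$ and let $D_\nu$ be its diagonal. Coordinates on which $D_\nu$ vanishes are omitted. Define

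$$\mathrm{edim}(\mathcal X)=\sup_\nu\ \mathrm{tr}\big((S_\nu+\sigma^2D_\nu)^{-1}S_\nu\big)=\sup_\nu\ \mathrm{eff}\big(D_\nu^{-1/2}S_\nu D_\nu^{-1/2}\big).$$

At $\sigma=1$ this is the trace in (1), maximized over distributions on $\mathcal X$.

For ReLU features, exact zeros can make this supremum large even when the spectrum decays quickly. We therefore use a second version, normalized by the neuron's own weights $w\in\mathbb R^m$:

$$b_w(h)=\sqrt m\,\frac{w\circ h}{\|w\circ h\|},\qquad \mathrm{edim}_w(\mathcal X)=\sup_\nu\ \mathrm{eff}\big(\mathbb E_\nu\, b_w(h)b_w(h)^T\big).$$

Here $b_w(h)=0$ if $w\circ h=0$, and $m$ is replaced by $m_j$ for neuron $j$.

Both versions are at most the dimension of the span of $\mathcal X$, and can be much smaller. For example, let $\mathcal X$ consist of the $1$-Lipschitz functions $[0,1]\to[1,2]$ sampled at $d$ points. This set spans $\mathbb R^d$. Approximation by step functions and (F2) give $\mathrm{edim}(\mathcal X)=O((d/\sigma^2)^{1/3})$.

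## 3. Framework of Generalization Bounds with Correlated Perturbations

This section applies to either kind of dropout. For each neuron, fix a *reference family*: a rule that assigns to each list $(h_i)_{i\in A}$ of at most $2n$ inputs a probability measure $\Pi$ on $\mathbb R^A$. The rule does not see the weights.

**Definition 1.** *A weight vector has cost at most $\Gamma$ on a set $\mathcal X$ if, for every such list in $\mathcal X$, there is a probability measure $Q$ on $\mathbb R^A$ such that:*

1. *the $i$-th marginal of $Q$ is within total variation distance $\tau$ of the law of the neuron's output on $h_i$, for every $i$;*
2. $\mathrm{KL}(Q\|\Pi)\le\Gamma$.

Given a network and sets $\mathcal X_1,\dots,\mathcal X_N$, let

$$\beta(x)=\Pr_\xi\big(h_j\notin\mathcal X_j\text{ for some }j\big).$$

**Theorem 1.** *With probability at least $1-\delta$, the following holds simultaneously for all networks, sets $\mathcal X_j$ and numbers $\Gamma_j$ such that $w_j$ has cost at most $\Gamma_j$ on $\mathcal X_j$:*

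$$R(w)\le\hat R(w)+C\Big(\sqrt{\hat R(w)\,\kappa}+\kappa\Big),\tag{3}$$

*where*

$$\kappa=\frac{\sum_j(\Gamma_j+1)+\log(3n/\delta)}{n}+\log(3n)\,(P\beta+P_n\beta).$$

The proof uses a PAC-Bayes prior that depends on a doubled sample, as in Catoni (2007) and Steinke & Zakynthinou (2020). The reference measure for a neuron is built from the simulated outputs of earlier neurons. It therefore knows the learned representation at no further cost. The proofs of all theorems and lemmas are in the Appendix.

## 4. Gaussian Dropout and the Cost of a Neuron

Fix a neuron with weights $w\in\mathbb R^m$, a list $(h_i)$ of at most $2n$ inputs, and an integer $r\ge1$. Put $v_i=\|w\circ h_i\|^2$. We assume that the list satisfies either $\mathrm{edim}\le r$ (*Case 1*) or $\mathrm{edim}_w\le r$ (*Case 2*). We must reproduce the variance and the mean in (2) while revealing little about $w$.

### 4.1. Reproducing the Variance

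We estimate $v_i$ by sampling coordinates according to their sensitivities, in the sense of Langberg & Schulman (2010). The effective dimension controls how many are needed.

**Lemma 1.** *The numbers $s_k=\max_{i:\,v_i>0}w_k^2h_{ik}^2/v_i$ satisfy $\sum_ks_k\le4r\log_2(4n)$.*

Substituting an estimate for $v_i$ is not enough, because accuracy $\tau$ would require polynomially many samples. The next lemma obtains exponentially small error from crude unbiased estimates. It is a Gaussian analogue of a Bernoulli factory (Keane & O'Brien, 1994; Nacu & Peres, 2005).

**Lemma 2.** *Let $T\ge1$ be an integer and $\rho=1/(20T)$. There is a randomized map from $[-\rho/2,\rho/2]^T$ to $\mathbb R$ with the following property. If its inputs are independent with common mean $\theta$, its output is within total variation distance $4\cdot2^{-T}$ of $\mathcal N(0,1+\theta)$.*

### 4.2. Reproducing the Mean

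The vector of means splits into a low-dimensional part, which can be described directly, and a remainder, which can be hidden in noise shared by the examples.

**Lemma 3.** *Let $A$ be a nonempty set of indices with $v_i>0$, and let $v_i^0\ge v_i/2$. Let $H$ have rows $h_i/\sqrt{v_i^0}$ for $i\in A$. Then*

$$Hw=\mathrm{proj}_U(Hw)+Ec,\qquad \dim U\le4r,\quad \|E\|_F^2\le|A|,\quad \|c\|^2\le8\sigma^2r.$$

*The subspace $U\subseteq\mathbb R^A$ and the matrix $E$ are determined by $H$, $r$, the case, and, in Case 2, at most $4r$ column indices.*

The three lemmas give the following bound on the cost.

**Theorem 2.** *Under Gaussian dropout there is a reference family for which every weight vector $w$ has, on every set $\mathcal X$, cost at most*

$$C\Lambda^6\big(1+\min\{\mathrm{edim}(\mathcal X),\mathrm{edim}_w(\mathcal X)\}\big).$$

## 5. Generalization Error Bounds

Our main result follows by substituting Theorem 2 into Theorem 1.

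**Theorem 3.** *Consider Gaussian dropout with any architecture, loss and distribution as in Section 2.1. With probability at least $1-\delta$, simultaneously for all networks $w$ and all sets $\mathcal X_1,\dots,\mathcal X_N$,*

$$R(w)\le\hat R(w)+C\Big(\sqrt{\hat R(w)\,\kappa}+\kappa\Big),\qquad \kappa=\frac{\Lambda^6\sum_{j=1}^Nr_j+\log(1/\delta)}{n}+\Lambda\,(P\beta+P_n\beta),$$

*where $r_j=1+\min\{\mathrm{edim}(\mathcal X_j),\mathrm{edim}_{w_j}(\mathcal X_j)\}$.*

The sets may be chosen after training, and $\beta$ does not involve the labels. Suppose, for instance, that layer $l$ has $p_l$ neurons whose inputs always lie in $\mathcal X^{(l)}$. Up to logarithmic factors,

$$\kappa\lesssim\frac1n\sum_lp_l\big(1+\mathrm{edim}(\mathcal X^{(l)})\big).$$

This is a deep counterpart of (1), with no term $d/n$.

The sets can also be eliminated in favor of spectra.

**Corollary 1.** *Let $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ be the eigenvalues of the second-moment matrix of $b_{w_j}(h_j)$, taken over the noise and $x\sim(P+P_n)/2$. On the event of Theorem 3, inequality (3) holds with*

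$$\kappa=\Lambda^6\sum_j\min_{r\in\{1,2,\dots\}}\left\{\frac rn+\frac1{\sigma^2r}\sum_{k>r}\lambda_{jk}\right\}+\frac{\log(1/\delta)}n.$$

*Proof.* Let $\mathcal X_j$ contain those $h$ for which $b_{w_j}(h)$ is within $\sigma\sqrt r$ of the leading $r$-dimensional eigenspace. By (F2), $r_j\le2r+1$. Markov's inequality and a union bound over $j$ control $P\beta+P_n\beta$. ∎

### 5.1. A Lower Bound on Every Domain

**Theorem 4.** *Let $\mathcal X$ be any set with $\mathrm{edim}(\mathcal X)\ge400$, and let $B$ be large enough in terms of $\mathcal X$ and $\sigma$. Consider $N$ neurons that read $x\in\mathcal X$ under Gaussian dropout, and put*

$$p=\min\left\{1,\frac{N\,\mathrm{edim}(\mathcal X)}{800\,n}\right\}.$$

*There are a loss and a distribution for which every network has $R(w)=p/2$, while $\mathbb E\inf_w\hat R(w)\le0.495\,p$.*

Thus (3) requires $\kappa$ of order at least $p$. Up to logarithmic factors, $\mathrm{edim}(\mathcal X)$ is the capacity per neuron on every domain.

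### 5.2. Bernoulli Dropout Does Not Adapt

**Theorem 5.** *There is an absolute constant $q_0>0$ such that the following holds for $0<q\le q_0$, $\sigma^2=q/(1-q)$ and $d\ge32$. There is a ReLU architecture with $O(\log^2d)$ neurons and depth $O(\log d)$, in which one neuron reads the input and all others have bounded fan-in. There is also a distribution with binary labels on a set $\mathcal X\subset\mathbb R^{d+1}$ with $\mathrm{edim}(\mathcal X)\le2$. For the classification loss and some $B=O(\log d)$:*

1. *Every predictor has test error $1/2$.*
2. *With Bernoulli dropout on every weight, $\mathbb E\inf_w\hat R(w)\le0.1$ for all $n\le d/32$.*
3. *With Gaussian dropout on every weight, with probability at least $1-\delta$,*

$$\inf_w\hat R(w)\ge\frac12-C\sqrt{\frac{\Lambda^6\log^2d+\log(1/\delta)}n}.$$

In this construction the Bernoulli noise lies very close to a lattice, and a network of logarithmic depth removes it by reducing modulo one.

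### 5.3. Discussion of the Bounds

**Fast rate:** Inequality (3) gives $R\le(1+t)\hat R+C\kappa/t$ for all $t\in(0,1]$. To compare with Mou et al. (2018), take the squared loss with output $f$ and label in $[0,1]$. The perturbation is unbiased for the averaged predictor $\bar f=\mathbb E_\xi f$. Its risk is $R-V$, where $V=P\,\mathrm{var}_\xi f$. When $V>0$, their generalization error therefore satisfies

$$\varepsilon_{gen}=R-V-\hat R\le C\sqrt{R\kappa}+C\kappa-V=O(\kappa R/V).$$

**Adaptivity to learned representations:** Noise from earlier neurons counts toward $r_j$. By (F2), a residual carrying a fraction $\eta$ of the energy of $b_{w_j}$ adds at most $\eta m_j/\sigma^2$. The noise-to-signal ratio in (2) can be as small as $\sigma^2/m_j$, when a neuron's contributions add coherently. Gains in hidden layers are to be expected in that regime. In every regime, taking $\mathcal X_j=\mathbb R^{m_j}$ recovers the parameter count up to logarithmic factors.

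**The supremum over distributions:** Unlike (1), Theorem 3 takes a worst case over a typical set. For general losses this cannot be replaced by the trace at $P$. In the proof of Theorem 4 with $p<1$, move the examples whose loss is identically zero to the point $(M,\dots,M)$. The gap is unchanged, while the trace at $P$ falls below one as $M\to\infty$.

**Scope:** Theorem 3 concerns independent noise on each weight. It controls the noisy network, and hence its average or majority vote. It makes no claim about a single pass with the noise switched off. We have not optimized the power of $\Lambda$.

## 6. Conclusion

The adaptivity found by Mou et al. (2018) for one hidden layer has a counterpart at every depth, but it depends on the shape of the noise. Under Gaussian dropout, each neuron pays for the effective dimension of its inputs, and this is tight up to logarithmic factors. Under Bernoulli dropout with the same variance, a small deep network can recover capacity proportional to the ambient dimension. It remains open whether Theorem 3 extends to Gaussian noise on units, and whether $\log B$ can be removed for ReLU networks.

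## Appendix

### A. Proof of Theorem 1

Fix $2n$ examples, arranged in $n$ pairs. We define two processes that go through the neurons in order. Initially all examples are alive. At neuron $j$, the input of each live example is computed by $\phi_j$ from its simulated earlier outputs.

- Under $\mathbf Q$, we remove the examples whose input lies outside $\mathcal X_j$. We draw the outputs of the others from the measure $Q$ of Definition 1.
- Under $\mathbf\Pi$, we remove each live example independently with probability $1/(2n)$. We draw the outputs of the others from the reference measure.

Let $\tilde L_i$ be the simulated loss of example $i$, or zero if it was removed. The process $\mathbf\Pi$ depends on neither the network nor the sets.

Under $\mathbf Q$, given the entire history, the next output of a live example is within $\tau$ of its true conditional law. That law depends only on the example's own history. Its trajectory, stopped at removal, is therefore within $N\tau=1/n$ of the true stopped trajectory in total variation. Writing $g_i$ and $\beta_i$ for the values of $g_w$ and $\beta$ at example $i$, we get

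$$g_i-\beta_i-\tfrac1n\le\mathbb E_{\mathbf Q}\tilde L_i\le g_i+\tfrac1n,\qquad \mathbf Q(i\text{ is removed})\le\beta_i+\tfrac1n.\tag{4}$$

Under $\mathbf\Pi$, removing exactly a given set of $k$ examples at one step has probability at least $e^{-2}(2n)^{-k}$. The chain rule gives

$$\mathrm{KL}(\mathbf Q\|\mathbf\Pi)\le\sum_j(\Gamma_j+2)+\log(2n)\Big(2+\sum_i\beta_i\Big).\tag{5}$$

Now assign one member of each pair at random to the training sample and the other to a ghost sample, with empirical distribution $P_n'$. Neither process depends on this assignment. For $t\in(0,1]$, put $t_\pm=t\pm t^2/2$. We have $\cosh u\le e^{u^2/2}$, and $(a-b)^2\le a+b$ on $[0,1]^2$. Hence, for each fixed vector $\tilde L$,

$$\mathbb E\exp\big(nt_-P_n'\tilde L-nt_+P_n\tilde L\big)\le1.$$

Integrate over $\mathbf\Pi$ and apply the inequality $\mathbb E_{\mathbf Q}F-\mathrm{KL}(\mathbf Q\|\mathbf\Pi)\le\log\mathbb E_{\mathbf\Pi}e^F$. With (4) and (5), this gives

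$$\mathbb E\sup\exp\Big(nt_-P_n'g_w-nt_+P_ng_w-C\sum_j(\Gamma_j+1)-C\log(3n)\big(1+nP_n\beta+nP_n'\beta\big)\Big)\le1.$$

The supremum is over all admissible networks, sets and costs.

Average over $2n$ independent examples. By Jensen's inequality over the ghost sample, we may replace $P_n'$ by $P$. Apply Markov's inequality and a union bound over $t=2^{-l}$, $0\le l\le\lceil\log_22n\rceil$. With probability at least $1-\delta$, for all these $t$ and all admissible choices,

$$R-\hat R\le\frac t2(R+\hat R)+\frac{C\kappa}t.$$

Since $\kappa\ge1/n$, some grid value is within a factor two of $\min\{1,(\kappa/(R+\hat R))^{1/2}\}$. Thus $R-\hat R\le C\sqrt{(R+\hat R)\kappa}+C\kappa$. Solving for $R$ gives (3). ∎

### B. Proofs for Section 4

**Proof of Lemma 1.** Let $A$ be a nonempty set of indices with $v_i>0$, and put $u_i=w\circ h_i/\sqrt{v_i}$.

- In Case 1, set $D_k=|A|^{-1}\sum_{i\in A}h_{ik}^2/v_i$, $b_i=D^{-1/2}h_i/\sqrt{v_i}$ and $\alpha_k=w_k^2D_k$.
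- In Case 2, set $b_i=\sqrt m\,u_i$ and $\alpha_k=1/m$.

Let $\Sigma=|A|^{-1}\sum_{i\in A}b_ib_i^T$. In both cases,

$$u_{ik}^2=\alpha_kb_{ik}^2,\qquad \sum_k\alpha_k=\sum_k\alpha_k\Sigma_{kk}=1,\qquad \mathrm{eff}(\Sigma)\le r.$$

In Case 1 the last inequality uses the distribution $\nu$ with weights proportional to $1/v_i$.

The leverages $\ell_i=b_i^T(\Sigma+\sigma^2I)^{-1}b_i$ have average $\mathrm{eff}(\Sigma)$. So $A'=\{i\in A:\ell_i\le2r\}$ contains at least half of $A$. By Cauchy–Schwarz, $b_{ik}^2\le\ell_i(\Sigma_{kk}+\sigma^2)$. Therefore

$$\sum_k\max_{i\in A'}u_{ik}^2\le2r(1+\sigma^2)\le4r.$$

Start with all indices having $v_i>0$, remove $A'$, and repeat. There are at most $\log_2(4n)$ rounds. ∎

**Proof of Lemma 2.** Let $\varphi$ be the standard normal density and $J=\{z:z^2\le4T\}$. For complex $t$ with $|t|\le\rho$, put

$$f(t,z)=(1+t)^{-1/2}\exp\left(\frac{tz^2}{2(1+t)}\right)=1+\sum_{l\ge1}a_l(z)t^l.$$

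For real $t$, the function $f(t,\cdot)\varphi$ is the density of $\mathcal N(0,1+t)$.

On $J$ we have $|\log f|\le1/4$, so $|f-1|\le1/2$. Cauchy's estimate gives $|a_l(z)|\le\rho^{-l}/2$ there. For all real $z$ we have $|f|\le1.03\,e^{0.03z^2}$. Hence the analytic function $\Psi(t)=\int_{J^c}f\varphi$ satisfies

$$|\Psi(t)|\le1.03\,e^{-T}\int e^{0.28z^2}\varphi(z)\,dz\le2e^{-T}.$$

Since $\int_Jf\varphi=1-\Psi(t)$, Cauchy's estimate also gives $|\int_Ja_l\varphi|\le2e^{-T}\rho^{-l}$ for $l\ge1$.

Given inputs $t_1,\dots,t_T$, define

$$\hat f(z)=1+\sum_{l=1}^Ta_l(z)\,t_1\cdots t_l.$$

Then $\hat f\ge1/2$ on $J$, and $Z=\int_J\hat f\varphi$ satisfies $|Z-1|\le4e^{-T}$. The map outputs a sample from the density $\hat f\varphi\mathbf 1_J/Z$. This density is within $|Z-1|$ of $\hat f\varphi\mathbf 1_J$ in $L^1$.

By independence, $\mathbb E\hat f$ is the Taylor polynomial of degree $T$ evaluated at $\theta$. It is within $2^{-T}$ of $f(\theta,\cdot)$ on $J$. The target has mass at most $2e^{-T}$ outside $J$. The total $L^1$ error is at most $7\cdot2^{-T}$, and total variation is half the $L^1$ error. ∎

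**Proof of Lemma 3.** *Case 1.* Let $D$ be the diagonal of $H^TH/|A|$ and $G=HD^{-1/2}$, with zero columns left at zero. Taking $\nu$ proportional to $1/v_i^0$ shows that $\mathrm{eff}(G^TG/|A|)\le r$. Let $U$ be spanned by the left singular vectors of $G$ whose squared singular values exceed $\sigma^2|A|$. By (F1), $\dim U\le2r$ and $\|(I-\mathrm{proj}_U)G\|_F^2\le2\sigma^2r|A|$. Take

$$E=\frac{(I-\mathrm{proj}_U)G}{\sqrt{2\sigma^2r}},\qquad c=\sqrt{2\sigma^2r}\,D^{1/2}w.$$

The quantity $\|D^{1/2}w\|^2$ is the average of $v_i/v_i^0$, which is at most two.

*Case 2.* Let $G=H\,\mathrm{diag}(w)$. Its rows are $b_w(h_i)\sqrt{v_i/(mv_i^0)}$. By (F1), $G$ is within squared Frobenius distance $4\sigma^2r|A|/m$ of a matrix of rank at most $2r$.

We use a theorem of Guruswami & Sinop (2012). For $k'\ge k$, every matrix has a set of at most $k'$ columns such that projection onto their span has squared Frobenius error at most $(k'+1)/(k'+1-k)$ times that of the best rank-$k$ approximation. With $k=2r$ and $k'=4r$, the span $U$ of these columns satisfies

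$$\|(I-\mathrm{proj}_U)G\|_F^2\le8\sigma^2r|A|/m.$$

After discarding chosen columns with zero weight, $U$ is also the span of the corresponding columns of $H$. Let $e_k$ be the $k$-th column of $(I-\mathrm{proj}_U)H$. Give $E$ the columns $\sqrt{|A|/m}\;e_k/\|e_k\|$, or zero when $e_k=0$, and put $c_k=\sqrt{m/|A|}\;w_k\|e_k\|$. Then $\|E\|_F^2\le|A|$ and

$$\|c\|^2=\frac m{|A|}\|(I-\mathrm{proj}_U)G\|_F^2\le8\sigma^2r.\qquad∎$$

**Proof of Theorem 2.** We describe a protocol between a sender, who knows $w$ and the list, and a receiver, who knows only the list. Messages are of two types.

- An element of a finite set known to the receiver. Its price is the logarithm of the size of the set.
- A vector with law $\mathcal N(c,\sigma^2I/4)$. Its price is $2\|c\|^2/\sigma^2$.

Let $Q$ be the law of the receiver's output. Let $\Pi$ be its law when all finite messages are uniform and all Gaussian messages are centered. If such messages violate a condition needed by the protocol, the receiver outputs zero. Then $\Pi$ depends only on the list. By the chain rule and data processing, $\mathrm{KL}(Q\|\Pi)$ is at most the total price.

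Let $r\le m$ be the least positive integer for which Case 1 or Case 2 holds. The sender first announces $r$ and the case. Set

$$T=\lceil\log_2(12/\tau)\rceil,\qquad \rho=\frac1{20T},\qquad \epsilon=\frac\rho{20}.$$

*Step 1: variance sketches.* Let $s=1+\sum_ks_k$, taking $s_k=0$ if every $v_i$ vanishes. Then $s\le2m$, and $s=O(r\Lambda)$ by Lemma 1.

Draw a coordinate $k$ with probability $\pi_k=(s_k+1/m)/s$. Round $w_k^2/\pi_k$ at random, without bias, to a neighboring power of two, leaving zero unchanged. Call the result $a$. For each $i$, the variable $ah_{ik}^2$ has mean $v_i$ and lies in $[0,2sv_i]$. Since $\pi_k\ge1/(2m^2)$, the pair $(k,a)$ belongs to a fixed set of size $O(m(B+\log m))$.

A *sketch* consists of $M$ independent pairs. It lets the receiver compute the average $\hat v_i$ of the corresponding values $ah_{ik}^2$. By the Chernoff bound, some $M=O(s\Lambda^3)=O(r\Lambda^4)$, which can be fixed from $r$, gives

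$$\Pr(|\hat v_i-v_i|>\epsilon v_i)\le2e^{-M\epsilon^2/(6s)}\le\frac\tau{100m}.\tag{6}$$

Each sketch has price $O(r\Lambda^5)$.

By a union bound, some sketch has values $v_i^0$ with $|v_i^0-v_i|\le\epsilon v_i$ for all $i$. The sender transmits one such sketch, chosen deterministically. If $v_i^0=0$, then $w\circ h_i=0$, and the receiver correctly outputs zero. From now on we consider only the other indices.

The sender next transmits $T$ independent random sketches. Each gives an unbiased estimate $2(\hat v_i/v_i^0-1)$ of

$$\theta_i=2(v_i/v_i^0-1).$$

The estimate always has magnitude at most $8s$. Outside the event in (6), its magnitude is at most $6\epsilon\le\rho/2$. Clipping it to $[-\rho/2,\rho/2]$ therefore changes its mean by at most $8s\tau/(100m)\le\tau/3$.

The receiver applies Lemma 2 to the clipped estimates and obtains $\zeta_i$. By Pinsker's inequality, $\mathcal N(0,1+\theta)$ and $\mathcal N(0,1+\theta')$ are within $|\theta-\theta'|$ in total variation when $|\theta|,|\theta'|\le1/40$. So $\zeta_i$ is within $2\tau/3$ of $\mathcal N(0,1+\theta_i)$.

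*Step 2: means.* This step proceeds in rounds, with randomness independent of Step 1. Let $A$ be the set of indices not yet served. The receiver knows the matrix $H$ of Lemma 3, and learns $U$ and $E$ at price $O(r\Lambda)$.

Put $\mu=Hw$. By Cauchy–Schwarz, $\mu_i^2\le mv_i/v_i^0\le2m$, so $\|\mu\|\le2\sqrt{mn}$. The sender transmits two messages:

- a point $\mu'$ within $\tau\sigma/3$ of $\mathrm{proj}_U\mu$, from a net of the ball of radius $2\sqrt{mn}$ in $U$, at price $O(r\Lambda)$;
- a vector $\tilde c\sim\mathcal N(c,\sigma^2I/4)$, at price at most $16r$.

At least half of the rows of $E$ satisfy $\|E_i\|^2\le2$. The receiver serves these indices by setting

$$\tilde\mu_i=\mu_i'+(E\tilde c)_i+\gamma_i,\qquad \gamma_i\sim\mathcal N\big(0,\ \sigma^2/2-\sigma^2\|E_i\|^2/4\big),$$

with fresh noise $\gamma_i$. The variable $\tilde\mu_i$ is normal with variance $\sigma^2/2$ and mean within $\tau\sigma/3$ of $\mu_i$. Its law is thus within $\tau/3$ of $\mathcal N(\mu_i,\sigma^2/2)$. After $O(\Lambda)$ rounds every index is served.

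*Step 3: output.* The receiver outputs

$$z_i=\sqrt{v_i^0}\,\big(\tilde\mu_i+\sigma\zeta_i/\sqrt2\big).$$

The two summands are independent. So $z_i$ is within $\tau$ of the normal law with mean $\sqrt{v_i^0}\,\mu_i=w\cdot h_i$ and variance $\sigma^2v_i^0(1+\theta_i/2)=\sigma^2v_i$. This is the law in (2). The total price is $O(r\Lambda^6)$. ∎

### C. Proofs for Section 5

**Proof of Theorem 4.** Choose a finitely supported $\nu$ on $\mathcal X$ such that, with $S=S_\nu$, $D=D_\nu$ and $K=(S+\sigma^2D)^{-1}$,

$$r:=\mathrm{tr}(KS)\ge\mathrm{edim}(\mathcal X)/2\ge200.$$

Let $\ell(x)=x^TKx$, and draw inputs with probabilities $\nu(x)\ell(x)/r$. The rescaled input $\bar x=x\sqrt{r/\ell(x)}$ has second-moment matrix $S$ and satisfies $\bar x^TK\bar x=r$. Rescaling does not change the law of the sign of a neuron's output.

The label is a pair $(j,y)$, with $x$, $j$ and $y$ independent. The index $j$ is uniform on $\{1,\dots,N\}$. The value $y$ is $\pm1$ with probability $p/2$ each and is zero otherwise. The loss is $|y|(1-\mathrm{sign}(yz_j))/2$, with $\mathrm{sign}(0)=0$. Every network has $R=p/2$.

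Suppose neuron $j$ is assigned $k$ training examples with nonzero $y$, numbered $1,\dots,k$. If $k>r/100$, give it zero weights, so that each has loss $1/2$. Otherwise set $w_j=\sum_{i\le k}y_iK\bar x_i$. Only finitely many weight vectors arise, which determines $B$.

In the second case, write $w_j=y_1K\bar x_1+w'$. Since $S\preceq K^{-1}$ and $\sigma^2D\preceq K^{-1}$, independence gives

$$\mathbb E(w'\cdot\bar x_1)^2\le kr,\qquad \mathbb E\,\sigma^2\|w'\circ\bar x_1\|^2\le kr.$$

By Cauchy–Schwarz, each coordinate satisfies $\bar x_{1l}^2\le r(1+\sigma^2)D_{ll}\le2rD_{ll}$. Consequently

$$\sigma^2\|(K\bar x_1)\circ\bar x_1\|^2\le2r\,\bar x_1^TK(\sigma^2D)K\bar x_1\le2r^2.$$

By Markov's inequality, with probability at least $0.95$ we have both

$$y_1w_j\cdot\bar x_1\ge r/2\qquad\text{and}\qquad\sigma\|w_j\circ\bar x_1\|\le3r.$$

The dropout loss is then at most $\Pr(\mathcal N(0,1)\le-1/6)<0.44$. So each of the $k$ examples has expected loss at most $0.49$.

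Given one example with nonzero $y$, the number of other such examples assigned to its neuron has mean at most $np/N\le r/400$. With probability at least $1/2$, therefore, $k\le1+r/200\le r/100$. It follows that $\mathbb E\hat R\le0.495\,p$. ∎

**Proof of Theorem 5.** *The data.* Put $\epsilon=\sigma/(8d)$ and

$$x=(1,\ 1+\epsilon s_1,\dots,1+\epsilon s_d),$$

where $s_1,\dots,s_d,y$ are independent uniform signs. The loss is $(1-\mathrm{sign}(yz_N))/2$. Part 1 is immediate.

For every $\nu$ on the support, $D_\nu\succeq I/4$. So $D_\nu^{-1/2}x$ has squared distance at most $4\epsilon^2d\le\sigma^2$ from the line spanned by $D_\nu^{-1/2}(1,\dots,1)$. By (F2), $\mathrm{edim}(\mathcal X)\le2$.

*The first neuron.* We specify each weight by its value when kept; the stored weight is $1-q$ times this value. Give the first neuron the bias $2d+1/4$ and the weights $a_k=\mathrm{sign}(\sum_{i\le n}y_is_{ik})$. If the bias is kept, its output lies in $[0,4d]$ and equals

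$$\text{an integer}+\tfrac14+e,\qquad e=\epsilon\sum_{k\text{ kept}}a_ks_k,\qquad |e|\le\tfrac18.$$

Fix a training example $i$. Over the sample and the mask, the variables $\mathbf 1\{k\text{ kept}\}\,y_ia_ks_{ik}$ are independent across $k$ and lie in $[-1,1]$. By symmetry and Khintchine's inequality, their mean is

$$\frac{1-q}n\,\mathbb E\Big|\sum_{i'\le n}y_{i'}s_{i'k}\Big|\ge\frac{1-q}{\sqrt{3n}}\ge\frac1{2\sqrt n},$$

provided $q\le0.01$. Hoeffding's inequality gives $\Pr(y_ie\le0)\le\exp(-d/(8n))<0.02$.

*Removing the integer.* We use repeated folding, as in Telgarsky (2016). Let $T=\lceil\log_24d\rceil$ and $F_l(t)=\min\{t,2^l-t\}$. For $l\ge0$, this map sends $[0,2^l]$ into $[0,2^{l-1}]$ and preserves the distance to the integers. Applying $F_T,F_{T-1},\dots,F_0$ to the first neuron's output therefore yields $1/4+e$.

*Protecting the folds from dropout.* We use the multiplexing scheme of von Neumann (1956). Stage $l$ consists of $W$ gadgets, each computing $F_l$ of the median of three inputs. A gadget is a ReLU network with at most $K_0$ weights, including biases, for an absolute constant $K_0\ge1$. Its weights can be taken to be bounded integers or signed powers of two between $1/2$ and $2^T$. Put $q_0=1/(100K_0)$.

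Gadgets in the first stage read three copies of the first neuron. Each later gadget reads three independent, uniformly chosen gadgets of the preceding stage. Call a gadget *spoiled* if one of its weights is dropped, or if at least two of its inputs come from spoiled gadgets. When the first bias is kept, every unspoiled gadget outputs the exact intended value.

Suppose at most a tenth of one stage is spoiled. Then the gadgets in the next stage are spoiled independently, each with probability at most $0.01+3(0.1)^2=0.04$. The same bound holds in the first stage. By Hoeffding's inequality, some $W=O(\log d)$ ensures that, with probability at least $0.99$, no stage has more than a tenth spoiled. A fixed gadget in the last stage is thus spoiled with probability at most $0.05$. Fix a wiring for which this remains true over the masks alone.

The output neuron reads that gadget and subtracts $1/4$. Its two weights and the first bias are all kept with probability at least $1-3q\ge0.97$. So $z_N=e$ with probability at least $0.92$, and the expected training loss is at most $0.08+0.02=0.1$. This proves part 2.

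For part 3, apply Theorem 3 with $\mathcal X_1=\mathcal X$ and $\mathcal X_j=\mathbb R^{m_j}$ for $j>1$. Then $\beta=0$ and $\sum_jr_j=O(\log^2d)$, while $R(w)=1/2$ for every network. ∎
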